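# Recursive Least-Squares Prediction in Input-Sparsity Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive least squares (RLS) issues a prediction and a predictive variance for each of $n$ samples, at a total cost of order $np^2$ for $p$ features. We show that both sequences can be approximated online in $\tilde O(N+p^\omega)$ operations, where $N$ is the size of the data, counting only nonzero entries, and $\omega$ is the exponent of matrix multiplication. Up to logarithmic factors, this is the best known cost of a single batch fit. The dimension $p$ can be replaced by a bound on the information gain. Every variance is correct within a factor $1+\epsilon$, and the sum of normalized squared prediction errors never exceeds that of exact RLS. Nothing is assumed about the distribution or the spectral decay of the data. Consequently, the optimal regret bound of online regression, including its leading constant, is attained within a factor $1+\epsilon$. When the data react to the predictions, the same guarantees hold at an amortized cost of at most $\tilde O(p^{\omega-1})$ per sample for every $n\ge p$.

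## 1 Introduction

In online prediction, a regressor $\phi_t=\phi(x_t)\in\mathbb R^p$ is observed, the output $y_t$ is predicted, and only then is $y_t$ revealed. Zachariah, Stoica and Schön [1] sought predictors for this setting that scale to large streams, use a fixed amount of memory, and have guarantees that do not depend on the data distribution. Their method updates a $p\times p$ matrix at each sample. So does RLS [2], which computes the mean and variance of their underlying linear predictor for fixed hyperparameters. So does the Vovk–Azoury–Warmuth predictor [3, 4], whose regret on arbitrary data is optimal.

Batch least squares is much cheaper. Randomized sketching solves it in $\tilde O(N+p^\omega)$ operations [5, 6]. An online predictor, however, must account for $n$ nested least-squares problems and answer each one before it sees the next. We ask whether this has to cost more than solving only the last one.

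Earlier approaches fall into three classes.

1) *Full second-order methods.* Exact RLS has a faster implementation for shift-structured regressors [7]. For general regressors, the Online Newton Step and its recent accelerations [8–10] spend order $p^2$ operations per sample.

2) *First-order and low-rank methods.* Gradient descent runs in time proportional to $N$, but its regret grows as $\sqrt n$ [11]. Sketched Newton methods [12, 13] lie between the two extremes, with a regret or a cost that depends on the spectrum of the data.

3) *Dynamic regression.* Online row sampling [14, 15] maintains weights whose training error is within a factor $1+\epsilon$ of the optimum. With rank-one updates it still incurs a term of order $p^3$, and the bound of [15] for adaptively chosen rows has a term $p^5$. A multiplicative guarantee on the training error also does not give logarithmic regret. Maintaining the weights to high precision takes $p^{2-o(1)}$ time per sample under the online matrix–vector conjecture [15].

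We approximate the predictions directly and never maintain accurate weights. The resulting predictor has the following attributes:

- it makes one pass over the data, with $\tilde O(p^2)$ memory;
- its total runtime is $\tilde O(N+p^\omega)$;
- it approximates the RLS mean and variance at every sample;
- its normalized prediction errors are, in total, no larger than those of RLS;
- it remains subquadratic per sample when the data are chosen in response to its predictions.

To our knowledge, no earlier method attains logarithmic regret on arbitrary streams in subquadratic time per sample at every horizon $n\ge p$.

Section 2 states the problem. Sections 3 and 4 show how to compress the linear regression and linear combiner forms of the predictor. Section 5 alternates the two compressions in a recursion and gives the main results, Results 4 and 5. The longer proofs are in the appendices.

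*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_0$ counts nonzero entries. The size of the data is $N=n+p+\sum_t\|\phi_t\|_0$. We write $x\approx_\beta x'$ if $e^{-\beta}x'\le x\le e^\beta x'$. The constant $\omega\in(2,3]$ is any exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. Runtimes count exact operations on real numbers, including square roots and logarithms.

## 2 Learning problem

Fix $\lambda>0$, and let $w_t^\star$ attain

$$V_t=\min_w\ \sum_{i\le t}(y_i-\phi_i^\top w)^2+\lambda\|w\|^2 .$$

Exact RLS outputs

$$\mu_t^\star=\phi_t^\top w_{t-1}^\star,\qquad k_t^\star=\phi_t^\top\Big(\lambda I+\sum_{i<t}\phi_i\phi_i^\top\Big)^{-1}\phi_t .$$

In a Gaussian model with unit noise variance, $\mu_t^\star$ and $1+k_t^\star$ are the predictive mean and variance of $y_t$. For arbitrary data they satisfy the classical identities (cf. [16])

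$$V_t=\sum_{i\le t}\frac{(y_i-\mu_i^\star)^2}{1+k_i^\star},\qquad D_t\triangleq\ln\det\Big(I+\frac1\lambda\sum_{i\le t}\phi_i\phi_i^\top\Big)=\sum_{i\le t}\ln(1+k_i^\star).\tag{1}$$

We assume that $n$ and a bound $\bar D\ge\max(D_n,1)$ on the *information gain* $D_n$ are given. If $\|\phi_t\|\le R$, then $D_n\le p\ln(1+nR^2/(\lambda p))$. Thus $\bar D$ can always be taken to be $p$ times a logarithm, and the bounds in the introduction use this choice. Given $\epsilon\in(0,1]$ and $\delta\in(0,\frac12)$, the notation $\tilde O$ hides factors polynomial in $1/\epsilon$ and $\ln(np\bar D/\delta)$.

Our predictor is randomized. It outputs a pair $(\mu_t,k_t)$ after seeing $\phi_t$ and before seeing $y_t$. We consider two kinds of streams.

- **Open loop.** The data are arbitrary, but independent of the random choices of the predictor.
- **Closed loop.** After each output, a message of $b$ bits is released. It may be any function of the data and outputs so far, such as a rounded prediction. Then $y_t$ and $\phi_{t+1}$ are arbitrary functions of the messages so far and of independent randomness. Here $\tilde O$ also hides factors polynomial in $b$.

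### 2.1 Blocks and priors

A *block* $B$ is a set of consecutive sample indices. Its data are $y_B$ and the matrix $\Phi_B$ with rows $\phi_t^\top$. Removing the last index gives $B^-$.

A *prior* is a pair $(w,Z)$, where $w\in\mathbb R^p$ and $Z$ has $p$ rows. It offers the weights $w+Za$ at the penalty $\|a\|^2$. Exact RLS uses the prior $(0,\lambda^{-1/2}I)$.

Each sample will be assigned a real *anchor* $z_t$, and we put $r_t=y_t-z_t$. For $0\le\eta<1$, define

$$L_B^\eta(u)=\|y_B-\Phi_Bu\|^2-\eta\|\Phi_Bu-z_B\|^2,\qquad V_B^\eta(w,Z)=\min_a\ \|a\|^2+L_B^\eta(w+Za).$$

The subtracted term is a margin that will absorb sketching errors. The value $V_B^\eta(w,Z)$ does not increase when $\eta$ is increased or when $Z$ is multiplied by a number larger than one.

If $t$ is the last index of $B$, let $\psi=Z^\top\phi_t$ and $M_-=\Phi_{B^-}Z$. The exact variance term under the prior is

$$v_B(Z)=\psi^\top(I+M_-^\top M_-)^{-1}\psi=\min_c\ \|\psi+M_-^\top c\|^2+\|c\|^2.\tag{2}$$

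The second form shows that

$$v_B(Z)\le v_B(sZ)\le s^2v_B(Z)\qquad(s\ge1).\tag{3}$$

The *degrees of freedom* of a matrix are $\mathrm{df}(M)=\operatorname{tr}\{M^\top M(I+M^\top M)^{-1}\}$. This number equals $\mathrm{df}(M^\top)$ and is at most the rank of $M$. By the matrix inversion lemma, it grows by at most one when a row is appended. Since $x/(1+x)\le\ln(1+x)$, the determinant identity in (1) gives

$$\mathrm{df}(\Phi_BZ)\le\sum_{B'\text{ prefix of }B}\ln\big(1+v_{B'}(Z)\big).\tag{4}$$

### 2.2 Sketches

Let $0<\theta\le1/100$ and $\gamma=1+\theta$. Then $\gamma^2(1-\theta)\ge1$ and $\gamma^2\theta\le\frac12$.

A matrix $T$ *$\theta$-embeds* a subspace if $|\|Tx\|^2-\|x\|^2|\le\theta\|x\|^2$ on that subspace. We use two known constructions.

**Sparse sketches** [6, 17]. There is a random matrix with $\rho\cdot\mathrm{poly}(1/\theta,\ln(\rho/\delta))$ rows that $\theta$-embeds any fixed subspace of dimension at most $\rho$ with probability at least $1-\delta$. Its columns are independent and identically distributed, and each has $\mathrm{poly}(1/\theta,\ln(\rho/\delta))$ nonzero entries. The number of columns is arbitrary.

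**Fast sketches** [18, 19]. Let $m$ be a power of two. Sample $m'\le m$ rows of the $m\times m$ Hadamard matrix, multiply the columns by random signs, and divide by $\sqrt{m'}$. If

$$m'\ge(\rho+\ln\ell)\cdot\mathrm{poly}(1/\theta,\ln(m/\delta)),$$

then with probability at least $1-\delta$ this matrix $\theta$-embeds each of $\ell$ fixed subspaces of dimension at most $\rho$. It can be applied to a vector in $O(m\ln m)$ operations. This statement combines the restricted isometry bound [18, Thm. 12.32] with [19, Thm. 3.1], applied to $\frac14$-nets with at most $\ell\,9^\rho$ points in total.

Both of our compressions rest on one property. Call $T$ *faithful* for a matrix $A$ and a subspace $\mathcal F$ if

$$\big|\|Te\|^2-\|e\|^2\big|\le\theta\big(\|e\|^2+\|c\|^2\big)\quad\text{whenever } e=Ac+f,\ f\in\mathcal F.\tag{5}$$

**Result 1.** *Let $\rho\ge\mathrm{df}(A)+\dim\mathcal F$ be a positive integer. There are at most $(\operatorname{rank}A+\dim\mathcal F)^2$ subspaces of dimension at most $2\rho$, determined by $A$, $\mathcal F$ and $\rho$, such that any $T$ that $(\theta/2)$-embeds all of them is faithful for $(A,\mathcal F)$.*

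*Proof.* See Appendix A, which uses the grouping argument of [20]. ∎

## 3 Compressing the linear regression form

The linear regression form expresses the predictor through its weights. Conditioning a prior on a block then requires a Hessian matrix, whose exact computation is too expensive. As in the Hessian sketch [21], we keep the linear term exactly and sketch only the quadratic term. The expansion is taken around the anchors.

Let $\Pi$ be a matrix with $|B|$ columns, let $0\le\eta\le\frac12$, and put $h=1-\eta-\theta$. Let $W$ be a square matrix with

$$(WW^\top)^{-1}=I+h(\Pi\Phi_BZ)^\top(\Pi\Phi_BZ).$$

The *update of $(w,Z)$ with margin $\eta$* is

$$\boxed{Z'=ZW,\qquad w'=w+Z'Z'^\top\big[\Phi_B^\top r_B-h(\Pi\Phi_B)^\top(\Pi\Phi_Bw-\Pi z_B)\big].}\tag{6}$$

It uses the block only through $\Phi_B^\top r_B$, $\Pi\Phi_B$ and $\Pi z_B$. These can be accumulated sample by sample.

**Result 2.** *Suppose that $\Pi$ is faithful for $\Phi_BZ$ and the span of $\Phi_Bw-z_B$. Then every block $B'$ that directly follows $B$ satisfies*

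$$V_B^{\eta+2\theta}(w,\gamma Z)+V_{B'}^{\eta}(w',Z')\le V_{B\cup B'}^{\eta}(w,Z/\gamma),\tag{7}$$

$$\frac{v_{B\cup B'}(Z)}{1+\theta}\le v_{B'}(Z')\le\frac{v_{B\cup B'}(Z)}{1-\eta-2\theta}.\tag{8}$$

*Proof.* See Appendix B. ∎

## 4 Compressing the linear combiner form

The linear combiner form expresses the predictor through the observed outputs. On a block, it depends on $Z$ only through $MM^\top$, where $M=\Phi_BZ$. If the block has few degrees of freedom, we can therefore replace $Z$ by a factor $ZS$ with few columns. The matrix $S$ can be drawn before the block is seen.

Such sketches are used in batch ridge regression [22, 23]. Here we need more than a small relative error in the objective, since such an error would grow linearly with the number of samples. Inflating the prior by $\gamma$ makes the error one-sided.

Let $t$ be the last index of $B$, and let $e_{\rm last}$ be the last unit vector in $\mathbb R^{|B|}$. Define

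$$\mathcal F_B(w,Z)=\operatorname{span}\big\{Z^\top\phi_t,\ \ M^\top(I+MM^\top)^{-1}(y_B-\Phi_Bw),\ \ M^\top(I+MM^\top)^{-1}e_{\rm last}\big\}.$$

This subspace depends neither on the anchors nor on the last output $y_t$.

**Result 3.** *Suppose that $S^\top$ is faithful for $M^\top$ and $\mathcal F_B(w,Z)$. Let $\eta\ge\theta$ and $3\eta^2\le\theta$. Then, for all anchors and every value of $y_t$,*

$$V_B^0(w,\gamma ZS)\le V_B^0(w,Z),\qquad V_B^{\eta}(w,\gamma ZS)\le V_B^{\eta-\theta}(w,Z),\tag{9}$$

$$v_B(\gamma ZS)\approx_{4\theta}v_B(Z).\tag{10}$$

*Proof.* See Appendix C. ∎

The result must hold for all anchors at once, because the anchors that we use depend on $S$.

## 5 Online learning via recursive sketching

We divide the stream recursively into halves. Each half is handled with a narrower copy of the prior, and the wider prior is updated between the halves. A factor with $m$ columns is then touched only at intervals roughly proportional to $m$, and by matrix–matrix products. Individual predictions use a factor with $\tilde O(1)$ columns.

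Set

$$J=\lceil\log_2(n+p+2\bar D)\rceil,\qquad\theta=\frac{\epsilon}{100J^2},\qquad\eta_j=3\theta(J-j)\quad(0\le j\le J).$$

**Working dimension.** In open loop, each $\phi_t$ is first replaced by $\gamma\Pi_0\phi_t$, where $\Pi_0$ is a sparse sketch with $\tilde O(\bar D)$ rows. In closed loop, $\phi_t$ is left unchanged. The regressors are then padded with zeros to a dimension $q$ that is a power of two. Define

$$m_j=\min(q,K2^j),\qquad\rho_j=\min(2^{j+1},2q).$$

Here $K=\tilde O(1)$ is a power of two, large enough for Appendix D.1 and for $m_J=q$.

**Clock.** Sample $t$ advances a clock by $\ln(1+k_t)$ in open loop and by $1$ in closed loop. A call at level $j$ ends after the first sample at which the clock has advanced by at least $2^j$ since the call began. Its running subcalls end with it. All calls end when the stream does.

The predictor is the call $\mathrm{Learn}(J,0,\lambda^{-1/2}I_q)$ of Algorithm 1.

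---

**Algorithm 1:** $\mathrm{Learn}(j,w,Z)$, where $Z$ is $q\times m_j$

*If $j=0$,* set $a=0$, $C=I$ and $h_0=1-\eta_0$. For each sample:

1. Compute $\psi=Z^\top\phi_t$. Output $\mu_t=\phi_t^\top w+\psi^\top a$ and $k_t=\psi^\top C\psi$.
2. Read $y_t$. Set $r_t=(y_t-\mu_t)/(1+k_t)$ and $z_t=y_t-r_t$.
3. Set $a:=a+r_tC\psi$, and then $C:=C-h_0C\psi\psi^\top C/(1+h_0k_t)$.

*If $j\ge1$:*

4. Draw $S_1$ and run $\mathrm{Learn}(j-1,w,\gamma^3ZS_1)$. Let $B$ be the block that it processes. Meanwhile, accumulate $\Phi_B^\top r_B$, $\Pi_\rho\Phi_B$ and $\Pi_\rho z_B$ for $\rho=1,2,4,\dots,\rho_j$.
5. Let $I_B=\sum_{t\in B}\ln(1+k_t)$. Select the smallest of these $\rho$ with $\rho\ge\min(2I_B+1,\rho_j)$.
6. Using $\Pi_\rho$, compute the update $(w',Z')$ of $(w,\gamma Z)$ with margin $\eta_j$ from (6).
7. Draw $S_2$ and run $\mathrm{Learn}(j-1,w',\gamma Z'S_2)$.

---

Each $S_i^\top$ is a fast sketch from dimension $m_j$ to $m_{j-1}$, or the identity if the two are equal. Each $\Pi_\rho$ is a sparse sketch with $\tilde O(\rho)$ rows, whose columns are drawn as the samples arrive. All sketches are independent.

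*Remark 1.* Low-rank random factors and covariance inflation are familiar from the ensemble Kalman filter [24, 25]. Algorithm 1 can be viewed as a hierarchy of such ensembles. Doubling schemes with fast matrix multiplication have been used for online matrix inversion in exact linear algebra [26]. Our treatment of the closed loop counts possible messages, as in adaptive data analysis [27]. ◊

### 5.1 Properties of the resulting predictor

**Result 4.** *In both open and closed loop, with probability at least $1-\delta$, the following hold for all $t\le n$:*

$$\boxed{\sum_{i\le t}\frac{(y_i-\mu_i)^2}{1+k_i}\ \le\ \sum_{i\le t}\frac{(y_i-\mu_i^\star)^2}{1+k_i^\star}=V_t,}\tag{11}$$

$$\boxed{k_t^\star\le k_t\le(1+\epsilon)k_t^\star,\qquad(\mu_t-\mu_t^\star)^2\le\epsilon\,k_t^\star\,V_{t-1}.}\tag{12}$$

*Proof.* See Appendix D. ∎

**Result 5.** *On the same event, the runtime and memory are as follows.*

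| Stream | Total operations | Memory |
|---|---|---|
| Open loop | $\tilde O(N+\bar D^\omega)$ | $\tilde O(p+\bar D^2)$ |
| Closed loop | $\tilde O\big(p^2+np+np\,(p\bar D/n)^{\omega-2}\big)$ | $\tilde O(p^2)$ |

*Proof.* See Appendix E. ∎

With $\bar D=\tilde O(p)$, the open-loop runtime is $\tilde O(N+p^\omega)$. On a long stream of sparse regressors, the cost per sample is therefore polylogarithmic. In closed loop with $n\ge p$, the amortized cost per sample is

$$\tilde O\big(p\,(1+p^2/n)^{\omega-2}\big)\le\tilde O(p^{\omega-1}).$$

*Remark 2.* The bound on $\mu_t$ in (12) is the one that would follow from holding weights with objective value at most $(1+\epsilon)V_{t-1}$. Inequality (11) is of a stronger kind, since it has no error term. The numbers $k_t^\star$ determine the online ridge leverage scores of [14], so Result 4 also approximates all of these scores online. ◊

### 5.2 Distribution-free prediction and inference

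The two identities in (1) are the basis of the worst-case analysis of RLS. Result 4 preserves the first as an inequality and the second within a factor $1+\epsilon$, because

$$\ln(1+k_t)\le(1+\epsilon)\ln(1+k_t^\star).\tag{13}$$

**Result 6.** *Suppose that $|y_t|\le Y$, and let $\hat y_t=\mu_t/(1+k_t)$. On the event of Result 4, for all $t\le n$ and all $w\in\mathbb R^p$,*

$$\sum_{i\le t}(y_i-\hat y_i)^2\le\sum_{i\le t}(y_i-\phi_i^\top w)^2+\lambda\|w\|^2+(1+\epsilon)Y^2D_t.\tag{14}$$

*If $\hat y_t$ is clipped to $[-Y,Y]$ and rounded to $b=O(\ln(2n/\epsilon))$ bits, then (14) holds with an additional term $\epsilon Y^2$. This version is valid against an adversary who sees each prediction before choosing $y_t$.*

*Proof.* Expanding the squares gives

$$(y_t-\hat y_t)^2=\frac{(y_t-\mu_t)^2}{1+k_t}+\frac{k_t}{1+k_t}y_t^2-k_t\hat y_t^2.$$

Drop the last term, bound $k_t/(1+k_t)$ by $\ln(1+k_t)$, and apply (11) and (13). Clipping does not increase the loss. A rounding error of at most $\epsilon Y/(4n)$ within $[-Y,Y]$ increases it by at most $\epsilon Y^2/n$ per sample. The rounded prediction serves as the closed-loop message. ∎

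With $\epsilon=0$, (14) is the bound of [3, 4]. Its leading term $Y^2p\ln n$ cannot be improved by any predictor [3].

**Result 7.** *Let $\mathcal N(\cdot\,;\mu,\Sigma)$ denote the Gaussian density, and let $y$ and $\Phi$ collect all $n$ samples. On the event of Result 4, for every $\sigma>0$,*

$$\sum_{t\le n}\ln\mathcal N\big(y_t;\mu_t,\sigma^2(1+k_t)\big)\ \ge\ \ln\mathcal N\big(y;0,\sigma^2(I+\lambda^{-1}\Phi\Phi^\top)\big)-\frac\epsilon2D_n.$$

*Moreover, for every $c>0$, the input-dependent intervals $\mu_t\pm c\sqrt{1+k_t}$ miss at most $V_n/c^2$ of the outputs.*

*Proof.* The log-density on the right equals $-\frac n2\ln(2\pi\sigma^2)-\frac12D_n-V_n/(2\sigma^2)$. Compare it with the left side using (11) and (13). Each missed output contributes more than $c^2$ to the left side of (11). ∎

Thus the predictive densities score almost as well as those of exact Gaussian process regression, whether or not the data follow that model.

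*Remark 3.* The covariance model of [1] has one hyperparameter per feature. For fixed hyperparameters and zero mean, it reduces to our setting by rescaling the features. Several candidate hyperparameters can be run in parallel, and a Bayesian mixture of $G$ candidates loses at most $\ln G$ in Result 7. Unlike [1], we do not prune features. ◊

## 6 Conclusions

We showed that the means and variances of RLS can be approximated online in $\tilde O(N+p^\omega)$ operations, the best known cost of one batch fit up to logarithmic factors. The approximation retains the distribution-free regret bounds of the exact predictor within a factor $1+\epsilon$. When the data react to the predictions, the cost remains subquadratic per sample at every horizon $n\ge p$.

The results are theoretical. The runtimes are amortized, the logarithmic factors are large, and finite-precision effects have not been analyzed. We have not proved that the term $p^\omega$ is necessary. It also remains open whether the closed-loop runtime can be reduced to $\tilde O(np+p^\omega)$ for $p\ll n\ll p^2$.

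## Appendix A: Faithful sketches (Result 1)

The pairs $(Ac+f,c)$ with $f\in\mathcal F$ form a subspace. The columns of

$$\begin{bmatrix}A\\I\end{bmatrix}(I+A^\top A)^{-1/2}$$

are orthonormal, and at most $\dim\mathcal F$ further vectors complete them to an orthonormal basis of this subspace. Let $O$ be the upper block of that basis. Then

$$\|O\|\le1,\qquad\|O\|_F^2\le\mathrm{df}(A)+\dim\mathcal F\le\rho,\qquad\operatorname{rank}O\le\operatorname{rank}A+\dim\mathcal F.$$

Each $e=Ac+f$ equals $Ox$ for some $x$ with $\|x\|^2=\|e\|^2+\|c\|^2$.

Sort the nonzero singular values of $O$ in decreasing order, and divide them into consecutive groups of size $\rho$, the last possibly smaller. Let $s_i$ be the largest value in group $i$, and let $\mathcal U_i$ be the span of the left singular vectors of that group. Each $s_{i+1}^2$ is at most the mean square of group $i$. Hence $\sum_is_i^2\le1+\|O\|_F^2/\rho\le2$.

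We can write $e=\sum_ie_i$ with $e_i\in\mathcal U_i$, where $\|e_i\|\le s_i\xi_i$ and $\sum_i\xi_i^2\le\|x\|^2$. Suppose that $T$ $(\theta/2)$-embeds every $\mathcal U_i+\mathcal U_l$. Then

$$|e^\top(T^\top T-I)e|\le\frac\theta2\sum_{i,l}\|e_i\|\|e_l\|\le\frac\theta2\Big(\sum_is_i\xi_i\Big)^2\le\theta\|x\|^2,$$

which is (5). ∎

## Appendix B: The update (Result 2)

Let $M=\Phi_BZ$ and $e=Ma+\Phi_Bw-z_B$. For any margin $\eta'$,

$$L_B^{\eta'}(w+Za)=\|r_B\|^2-2r_B^\top e+(1-\eta')\|e\|^2.$$

Define

$$Q(a)=\|a\|^2+\|r_B\|^2-2r_B^\top e+h\|\Pi e\|^2.$$

By (5), $Q(a)$ differs from $\|a\|^2+L_B^{\eta+\theta}(w+Za)$ by at most $\theta(\|e\|^2+\|a\|^2)$. Since $\gamma^{-2}\le1-\theta$ and $1+\theta\le\gamma^2$,

$$\gamma^{-2}\|a\|^2+L_B^{\eta+2\theta}(w+Za)\ \le\ Q(a)\ \le\ \gamma^2\|a\|^2+L_B^\eta(w+Za).\tag{15}$$

The left inequality gives $\min Q\ge V_B^{\eta+2\theta}(w,\gamma Z)$.

The quadratic part of $Q$ has the matrix $H=I+hM^\top\Pi^\top\Pi M=(WW^\top)^{-1}$. Setting the gradient to zero shows that the minimizer $a_1$ satisfies $w+Za_1=w'$. With $a'=W^{-1}(a-a_1)$, we have

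$$Q(a)=\min Q+\|a'\|^2,\qquad w+Za=w'+Z'a'.$$

Add $L_{B'}^\eta(w+Za)$ to the right inequality in (15) and minimize over $a$. This proves (7).

Taking $f=0$ in (5) gives

$$(h-\theta)(I+M^\top M)\preceq H\preceq(1+\theta)(I+M^\top M).$$

Let $t$ be the last index of $B'$, and put $\psi=Z^\top\phi_t$ and $M'=\Phi_{B'^-}Z$. Then

$$v_{B'}(Z')=\psi^\top(H+M'^\top M')^{-1}\psi,\qquad v_{B\cup B'}(Z)=\psi^\top(I+M^\top M+M'^\top M')^{-1}\psi.$$

Comparing the two matrices proves (8). ∎

## Appendix C: The inflated sketch (Result 3)

Put $x=y_B-\Phi_Bw$, $V=V_B^0(w,Z)$ and $\tilde V=V_B^0(w,\gamma ZS)$. The dual forms of these ridge problems are

$$V=\max_\alpha\ 2\alpha^\top x-\|\alpha\|^2-\|M^\top\alpha\|^2,\qquad\tilde V=\max_\alpha\ 2\alpha^\top x-\|\alpha\|^2-\gamma^2\|S^\top M^\top\alpha\|^2.$$

Their maximizers $\alpha$ and $\tilde\alpha$ are the residual vectors of the two optimal fits. In particular, $\alpha=(I+MM^\top)^{-1}x$, so $M^\top\alpha\in\mathcal F_B(w,Z)$ for every value of $y_t$.

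Apply (5) with $c=\tilde\alpha-\alpha$ and $f=M^\top\alpha$. This gives

$$\gamma^2\|S^\top M^\top\tilde\alpha\|^2\ge\|M^\top\tilde\alpha\|^2-\tfrac12\|\tilde\alpha-\alpha\|^2.$$

The first dual objective, evaluated at $\tilde\alpha$, is at most $V-\|\tilde\alpha-\alpha\|^2$. Therefore

$$\tilde V\le V-\tfrac12\|\tilde\alpha-\alpha\|^2,\tag{16}$$

which proves the first part of (9).

For the second part, we use the inequality

$$\|u+u'\|^2\le\Big(\frac1s+\frac1{s'}\Big)\big(s\|u\|^2+s'\|u'\|^2\big)\qquad(s,s'>0).\tag{17}$$

Take any $a$, with residual $\alpha'=x-Ma$. Expand the ridge objective around its minimizer, and then use (16) and (17):

$$\|a\|^2+\|\alpha'\|^2\ge V+\|\alpha'-\alpha\|^2\ge\tilde V+\tfrac13\|\alpha'-\tilde\alpha\|^2.$$

The condition $3\eta^2\le\theta$ implies $(\eta-\theta)(1/\eta+3)\le1$. Thus (17) also gives

$$(\eta-\theta)\|r_B-\alpha'\|^2\le\eta\|r_B-\tilde\alpha\|^2+\tfrac13\|\alpha'-\tilde\alpha\|^2.$$

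Now $r_B-\alpha'=\Phi_B(w+Za)-z_B$, and $r_B-\tilde\alpha$ is the corresponding vector for the optimal sketched fit. Subtracting the last two displays yields

$$\|a\|^2+L_B^{\eta-\theta}(w+Za)\ge\tilde V-\eta\|r_B-\tilde\alpha\|^2\ge V_B^\eta(w,\gamma ZS).$$

Minimizing over $a$ completes the proof of (9).

Finally, apply (5) with $f=Z^\top\phi_t$ and with $c$ having last entry zero. By (2), $v_B(ZS)$ lies between $(1-\theta)v_B(Z)$ and $(1+\theta)v_B(Z)$. Together with (3), this gives (10). ∎

## Appendix D: Accuracy (Result 4)

### D.1 The event

Calls at the same level process disjoint blocks. Hence at most $n(J+1)(J+4)+1$ sketches are drawn. Let $\delta'$ be $\delta$ divided by this number. We state one requirement for each sketch and show that it fails with probability at most $\delta'$. Throughout, we condition on the independent randomness of the stream. In each application, Result 1 produces at most $(n+3)^2$ subspaces.

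**(a) The sketch $\Pi_0$.** We require that $S=\Pi_0^\top$ satisfy the hypothesis of Result 3 for the original regressors, the prior $(0,\lambda^{-1/2}I)$, and every block $\{1,\dots,t\}$. These blocks have at most $\bar D$ degrees of freedom. By Result 1, a sparse sketch with $\tilde O(\bar D)$ rows suffices. In (b), (c) and D.2, we condition on $\Pi_0$ and work with the regressors of dimension $q$.

**(b) The sketches $S_1$ and $S_2$ at level $j$.** Write the prior of the subcall as $(w^\circ,\gamma Z^\circ S)$, where $(w^\circ,Z^\circ)$ is $(w,\gamma^2Z)$ or $(w',Z')$. We require the hypothesis of Result 3 for $(w^\circ,Z^\circ)$ and every prefix $B$ of the subcall's block that satisfies

$$\mathrm{df}(\Phi_BZ^\circ)\le2^j+1.\tag{18}$$

Condition on everything that precedes the draw of $S$. This fixes $(w^\circ,Z^\circ)$ and the start of the block. In open loop, there are then at most $n$ possibilities for $(\Phi_B,y_B)$. In closed loop, the block has at most $2^{j-1}$ samples, and its data are determined by the messages. There are then at most $n2^{b2^j}$ possibilities.

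In either case, the list of possibilities does not depend on $S$. The hypothesis of Result 3 does not involve the anchors. By Result 1, it is therefore enough to $(\theta/2)$-embed $\ell$ fixed subspaces of dimension at most $2^{j+3}$, with $\ln\ell=\tilde O(2^j)$. A fast sketch with $K2^{j-1}$ rows does so for some $K=\tilde O(1)$. If $m_{j-1}<K2^{j-1}$, then $m_{j-1}=m_j=q$ and $S$ is the identity.

**(c) The sketches $\Pi_\rho$.** Let $B$ be the block of the first subcall. Whenever $\rho\ge\mathrm{df}(\gamma\Phi_BZ)+1$, we require the hypothesis of Result 2 for the prior $(w,\gamma Z)$. The matrix $\Pi_\rho$ influences no output until the first subcall has ended. Its columns are therefore independent of $w$, $Z$, $B$, $\Phi_B$ and $z_B$, also in closed loop. By Result 1, $\tilde O(\rho)$ rows suffice.

All requirements hold together with probability at least $1-\delta$. The rest of the proof is deterministic.

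### D.2 The invariant

Put $E_B=\sum_{t\in B}(y_t-\mu_t)^2/(1+k_t)$ and $\beta_j=10\theta J(j+1)$. Our choice of $\theta$ gives

$$3\eta_j^2\le\theta,\qquad(1-3\theta J)^{-1}\le e^{4\theta J},\qquad\beta_j+4\theta\le\epsilon/4.$$

**Claim.** *For every call $\mathrm{Learn}(j,w,Z)$ and every prefix $B$ of its block, with last index $t$,*

$$E_B\le V_B^{\eta_j}(w,Z),\qquad k_t\approx_{\beta_j}v_B(Z).\tag{19}$$

*The first inequality remains true if $y_t$ is replaced by any real number and $r_t$ and $z_t$ are recomputed by step 2.*

We prove the claim by induction on $j$.

**Level zero.** Let $a_t$ and $C_t$ be the state after sample $t$. We show that, for all $a$,

$$\|a\|^2+L_B^{\eta_0}(w+Za)=E_B+(a-a_t)^\top C_t^{-1}(a-a_t).\tag{20}$$

This holds for the empty block. Step 3 gives

$$\phi_t^\top(w+Za_t)=\mu_t+k_tr_t=z_t,\qquad C_t^{-1}=C_{t-1}^{-1}+h_0\psi\psi^\top.$$

With $\Delta=a-a_t$, sample $t$ therefore adds $r_t^2-2r_t\psi^\top\Delta+h_0(\psi^\top\Delta)^2$ to the left side of (20). Also,

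$$(a-a_{t-1})^\top C_{t-1}^{-1}(a-a_{t-1})=\Delta^\top C_{t-1}^{-1}\Delta+2r_t\psi^\top\Delta+k_tr_t^2.$$

The sum of these two expressions is $(1+k_t)r_t^2+\Delta^\top C_t^{-1}\Delta$. This proves (20) for any value of $y_t$, and hence the first part of (19).

In the notation of (2), $k_t=\psi^\top(I+h_0M_-^\top M_-)^{-1}\psi$. This lies between $v_B(Z)$ and $v_B(Z)/h_0$, which proves the second part.

**Level $j\ge1$: the sketches apply.** We first show that (18) holds for every prefix $B$ of the block of either subcall. In closed loop, this follows from $|B|\le2^{j-1}$.

In open loop, use induction on $|B|$. For each shorter prefix $B'$, with last index $i$, the claim at level $j-1$ and (10) give $v_{B'}(Z^\circ)\le2k_i$. The subcall had not ended after $B^-$. Thus (4) gives

$$\mathrm{df}(\Phi_{B^-}Z^\circ)\le2\sum_{i\in B^-}\ln(1+k_i)<2^j.$$

Appending one row proves (18).

Result 3 therefore applies to every prefix. Since $\eta_{j-1}-\theta=\eta_j+2\theta$, the claim at level $j-1$ yields

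$$E_B\le V_B^{\eta_j+2\theta}(w^\circ,Z^\circ),\qquad k_t\approx_{\beta_{j-1}+4\theta}v_B(Z^\circ),\tag{21}$$

for every value of the last output.

For the complete block $B$ of the first subcall, (4), (18) and (21) give

$$\mathrm{df}(\gamma\Phi_BZ)\le\mathrm{df}(\gamma^2\Phi_BZ)\le\min(2I_B,\ 2^j+1,\ q).$$

Hence the $\rho$ selected in step 5 is large enough for requirement (c), and Result 2 applies.

**Level $j\ge1$: the two halves.** For a prefix within the first subcall, $Z^\circ=\gamma^2Z$. Then (19) follows from (21), (3) and the monotonicity of $V_B^\eta$, since $\beta_{j-1}+8\theta\le\beta_j$.

Any other prefix has the form $B\cup B'$, where $B$ is the block of the first subcall and $B'$ is a prefix of the block of the second. Apply (21) to both, and then (7) to the prior $(w,\gamma Z)$:

$$E_B+E_{B'}\le V_B^{\eta_j+2\theta}(w,\gamma^2Z)+V_{B'}^{\eta_j}(w',Z')\le V_{B\cup B'}^{\eta_j}(w,Z).$$

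This holds for every value of the last output of $B'$. Since $\eta_j+2\theta\le3\theta J$, relations (21), (8) and (3) give

$$k_t\approx_{\beta_{j-1}+4\theta}v_{B'}(Z')\approx_{4\theta J}v_{B\cup B'}(\gamma Z)\approx_{2\theta}v_{B\cup B'}(Z).$$

The three subscripts sum to at most $\beta_j$. The claim is proved.

### D.3 Conclusion of the proof

Apply the claim to the top call, for which $\eta_J=0$. In open loop, also apply Result 3 to $\Pi_0$. We obtain (11) and

$$k_t\le e^{\epsilon/4}k_t^\star\le(1+\epsilon)k_t^\star.$$

The clock therefore never exceeds $\max(n,2\bar D)<2^J$, so the top call processes the whole stream.

The inequality (11) was proved for every value of the last output. Put $G=V_{t-1}-E_{\{1,\dots,t-1\}}$, so that $0\le G\le V_{t-1}$, and let $\nu=\mu_t-\mu_t^\star$. Taking $y_t=\mu_t^\star+x$ gives

$$\frac{(x-\nu)^2}{1+k_t}\le G+\frac{x^2}{1+k_t^\star}\qquad\text{for all real }x.$$

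Equivalently,

$$\frac{k_t-k_t^\star}{1+k_t^\star}\,x^2+2\nu x+(1+k_t)G-\nu^2\ge0.$$

The leading coefficient must be nonnegative, so $k_t\ge k_t^\star$. The discriminant must be nonpositive, which simplifies to $\nu^2\le(k_t-k_t^\star)G$. This proves (12). ∎

## Appendix E: Runtime and memory (Result 5)

**Cost of a sample.** Steps 1–3 use matrices with $m_0=\tilde O(1)$ columns. Each of the at most $J$ running calls above level zero adds multiples of $\phi_t$ and $z_t$ to $\tilde O(1)$ rows of its accumulators. Including the multiplication by $\Pi_0$, a sample costs $\tilde O(1+\|\phi_t\|_0)$. Drawing $\Pi_0$ costs $\tilde O(p)$. The total is $\tilde O(N)$.

**Cost of a call.** Initializing the accumulators and applying the fast sketches cost $\tilde O(qm_j)$ at level $j$.

**Cost of an update.** We use the square-root formula of [28]. In (6), put $X=\sqrt h\,\Pi_\rho\Phi_BZ$, which has $\tilde O(\rho)$ rows. Compute the Cholesky factorization $I+XX^\top=\Lambda\Lambda^\top$, and set

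$$P=\Lambda^{-\top}(\Lambda+I)^{-1},\qquad W=I-X^\top PX.$$

Since $P^{-1}+P^{-\top}-XX^\top=(\Lambda+I)(\Lambda+I)^\top$, we have $P+P^\top-PXX^\top P^\top=(\Lambda\Lambda^\top)^{-1}$. Hence

$$WW^\top=I-X^\top(I+XX^\top)^{-1}X=(I+X^\top X)^{-1},$$

as required.

The factorization and the inversions cost $\tilde O(\rho^\omega)$ by block recursion [29]. We compute $X$ and $Z'=Z-(ZX^\top)PX$ by splitting the matrices into $\rho\times\rho$ blocks. Since $\rho\le2m_j\le2q$, the update costs $\tilde O(qm_j\rho^{\omega-2})$. This also covers the matrix–vector products that give $w'$.

**Number of calls and updates.** Let $\tau$ be the final value of the clock, and let $U_j$ be the number of updates at level $j$. Each such update follows a first subcall that advanced the clock by at least $2^{j-1}$. These subcalls have disjoint blocks. Therefore

$$U_j\le2\tau/2^j,\qquad m_jU_j\le2K\tau.$$

There are at most $1+\sum_{i>j}U_i\le1+2\tau/2^j$ calls at level $j$. Excluding updates, all calls together cost $\tilde O(q^2+q\tau)$.

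**Open loop.** Here $q=\tilde O(\bar D)$ and $\tau\le2\bar D$. Since $\rho\le2q$, all updates together cost $\tilde O(\tau q^{\omega-1})=\tilde O(\bar D^\omega)$.

**Closed loop.** Here $q\le2p$ and $\tau=n$. Each update has $\rho\le4I_B+2$, and the values $I_B$ at one level sum to at most $2\bar D$. By concavity of $x^{\omega-2}$, the updates at level $j$ cost

$$\tilde O\Big(qm_j\big(U_j+U_j^{3-\omega}\bar D^{\omega-2}\big)\Big)=\tilde O\Big(np+p\,n^{3-\omega}(p\bar D)^{\omega-2}\Big).$$

The last step uses $m_jU_j^{3-\omega}=(m_jU_j)^{3-\omega}m_j^{\omega-2}$ and $m_j\le q$. Summing over the $J$ levels gives the stated runtime.

**Memory.** At most one call per level is running, and each stores $\tilde O(q^2)$ numbers. In open loop, $\Pi_0$ takes a further $\tilde O(p)$. ∎
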